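\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bB}{\mathbf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE Heavy-Traffic Optimality of Cone Schedules and MaxWeight:\\[4pt] An Exact Criterion}
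\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A cone schedule serves a set of queues with the available service vector $S$ that maximizes $\ip{S,\bB X}$. Here $X$ is the workload, and $\bB$ is a symmetric positive-definite matrix with nonpositive off-diagonal entries. Diagonal matrices give MaxWeight with linear weights. Ross, Bambos and Michailidis proved that these schedules maximize throughput, and conjectured that they also minimize the average of $\ip{X,\bB X}$ in heavy traffic. We determine exactly when this is true, for complete service sets, a finite Markov environment, bounded arrivals and nondegenerate fluctuations. Service rates may be negative, and no resource pooling is assumed.

The conjecture holds if and only if the normals of the saturated capacity constraints are pairwise orthogonal with respect to $\bB^{-1}$. For MaxWeight, this means that no two saturated constraints share a queue. When the condition fails, the cone schedule is heavy-traffic optimal for \emph{no} strictly increasing holding cost whose local Lipschitz constant grows polynomially. A single causal schedule then gives a strictly smaller limiting mean workload to every queue in the overlapping constraints, and a larger one to no queue.

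In particular, in a fully loaded $n\times n$ switch with $n\ge2$, positive rates and independent Bernoulli arrivals, all $n^2$ limiting mean queue lengths of MaxWeight can be reduced at once. We also give systems with $Q$ queues and independent arrivals in which every cone schedule loses a factor arbitrarily close to $Q$ in total mean workload.
\end{abstract}

\section{Introduction}

We study $Q$ queues that share a processor in a fluctuating environment. In environment state $e$ the scheduler chooses from a finite set $\cS^e$ of service vectors. A positive component drains the corresponding queue, and a negative one feeds it. The cone schedule with matrix $\bB$ chooses a vector that maximizes $\ip{S,\bB X}$, where $X$ is the current workload.

Ross, Bambos and Michailidis \cite{RBM} showed that this rule stabilizes every load that can be stabilized, provided that $\bB$ is symmetric and positive-definite with nonpositive off-diagonal entries. Throughput therefore gives no reason to prefer one such matrix to another. They proposed that $\bB$ be chosen to express the operator's holding cost, and conjectured in \cite[Section 6]{RBM} that the cone schedule minimizes the long-run average of $\ip{X,\bB X}$ in heavy traffic.

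We settle that conjecture. We also ask whether, when it fails, the schedule is optimal for some other cost, so that it at least represents an efficient tradeoff between the queues. It is not. As soon as two bottlenecks overlap, all the queues involved can be improved together.

\subsection{Related Work}

MaxWeight scheduling is due to Tassiulas and Ephremides \cite{TE}, and cone schedules were developed for packet switches in \cite{RB}. Stolyar \cite{Sto} proved that MaxWeight asymptotically minimizes a holding cost, which is quadratic for linear weights, under \emph{complete resource pooling}. This condition says that the limiting load saturates only one facet of the capacity region. Related theorems cover parallel servers \cite{MSt}, processing networks \cite{DL} and steady-state moments \cite{ES}. The recent optimality theorem of Xie, Scully, Righter and Grosof \cite{XSRG} for known job sizes also assumes pooling.

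Without pooling, the behavior of MaxWeight is better understood than its optimality. Shah and Wischik \cite{SW} proved multiplicative state space collapse, and conjectured that the performance of a switch improves as the weights become more concave. Kang and Williams \cite{KW} obtained a reflected Brownian limit for the switch. Maguluri and Srikant \cite{MSr} computed the limiting mean total queue length of the switch, and found it to be within a factor of two of a universal lower bound. Hurtado-Lange and Maguluri \cite{HM} extended the computation to generalized switches. Lu et al.\ \cite{Lu} studied optimal policies for the $2\times2$ switch. Liu, Tan and Xu \cite{LTX} exhibited a finite-horizon weakness of MaxWeight. To our knowledge, no necessary and sufficient condition for heavy-traffic optimality has been published, even for $\bB=I$.

It is well known that collapse to a cone can force avoidable idleness; Kang, Kelly, Lee and Williams \cite{KKLW} discuss this effect under the name entrainment. Our work turns that observation into an improvement for a general cost. We use Harrison's workload representation \cite{Har} and the familiar device of safety stocks (see \cite{Mey}). The argument is guided by the principle of smooth fit in singular control \cite{BSW}, and it uses a coupling of Arnaudon, Thalmaier and Wang \cite{ATW}.

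\subsection{Results Overview}

Under the assumptions of Section \ref{secModel}, Theorem \ref{thmain} gives a dichotomy. If no two bottlenecks overlap, the cone schedule is heavy-traffic optimal for $\ip{X,\bB X}$. This half applies Stolyar's lower bound to each bottleneck. If two bottlenecks overlap, then any finite collection of costs that charge the affected queues can be strictly reduced by one causal schedule. This half is the main contribution, and for linear weights it is a converse to Stolyar's theorem.

The reason is geometric. In heavy traffic the workload is a Brownian motion reflected in a cone. Overlap creates facets at which the reflection can be postponed. At distance $r$ from the apex, postponing it lowers the workload by order $r$, at a running cost of order $r^3$. If the schedule were optimal, its value function could therefore vary there by at most $r^{3-o(1)}$. The Poisson equation forces it to vary by at least $r^{2+o(1)}$.

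Section \ref{secModel} describes the model, and Section \ref{secOpt} defines optimality and overlap. Section \ref{secGeom} derives the limit of a cone schedule and its geometry. Section \ref{secMain} proves the dichotomy. Section \ref{secPerf} treats the switch and the size of the loss, and Section \ref{secConc} concludes.

\section{The Processing Structure}\label{secModel}

Time is divided into slots. The environment $e(t)$ is an irreducible Markov chain on $\{1,\dots,E\}$ with stationary probabilities $\pi^e$. Given the environment trace, the arrival vectors $A(t)\ge0$ are independent and bounded by a fixed constant, and the law of $A(t)$ is determined by $e(t)$.

Each set $\cS^e\subset\R^Q$ is finite and nonempty. As in \cite{RBM}, it is \emph{complete}: replacing a positive component of one of its vectors by zero gives another of its vectors. A schedule chooses $S(t)\in\conv\cS^{e(t)}$ so that
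\begin{equation}\label{dyn}
X(t+1)=X(t)+A(t)-S(t)\ge0 .
\end{equation}
It is \emph{causal} if $S(t)$ depends only on the history through slot $t$ and on independent randomization. Unless stated otherwise, $X(0)=0$.

A vector that would remove more than $X_q(t)+A_q(t)$ from queue $q$ can be \emph{truncated} to that amount. By completeness, the result still lies in $\conv\cS^{e(t)}$.

Throughout, $\bB$ is symmetric and positive-definite with nonpositive off-diagonal entries.

\begin{definition}[Cone Schedules]\label{defcone}
A causal schedule is a cone schedule with matrix $\bB$ if, for a fixed constant $C_0$, each $S(t)$ is a convex combination of vectors $S\in\cS^{e(t)}$ that satisfy
\[
\ip{S,\bB X(t)}\ge\max_{S'\in\cS^{e(t)}}\ip{S',\bB X(t)}-C_0 .
\]
\end{definition}

The standard example picks a maximizer and truncates it. Truncation affects only queues with bounded $X_q$, and $(\bB X)_q\le B_{qq}X_q$, so the definition is met. It is also met by a rule that maximizes continuously during the slot, as in \cite{RBM}, because the workload changes by a bounded amount in one slot.

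The attainable mean service vectors form the polytope $\cK=\sum_e\pi^e\conv\cS^e$. We consider a family of systems indexed by small $\eps>0$. Only the arrival laws depend on $\eps$, and they converge as $\eps\to0$. We make two assumptions.

\begin{itemize}
\item[\textbf{H1.}] The mean load is $\rho-\eps b$. It lies in the interior of $\cK$, while $\rho$ lies on the boundary. Each single coordinate of $\rho$ can be lowered slightly without leaving $\cK$.
\end{itemize}

By completeness, the last condition holds for each $q$ with $\rho_q>0$. The \emph{bottlenecks} $\xi^1,\dots,\xi^L$ are the outer normals of the facets of $\cK$ that contain $\rho$. By H1, $\xi^l\ge0$ and $\ip{\xi^l,b}>0$. Fix $s^e\in\conv\cS^e$ with $\rho=\sum_e\pi^es^e$, and define the net input
\[
\alpha(t)=A(t)-s^{e(t)} .
\]

\begin{itemize}
\item[\textbf{H2.}] At $\eps=0$, the partial sums of $\ip{\xi,\alpha(t)}$ have positive asymptotic variance for every nonzero $\xi$ in the span of the bottlenecks.
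\end{itemize}

For example, H2 holds if the limiting arrival covariance is nonsingular in some environment state. Below, $C$ and $\gamma$ denote positive constants that do not depend on $\eps$ and may change from line to line.

\section{The Optimality Issue}\label{secOpt}

We use the inner product $(x,y)=\ip{x,\bB y}$ and its norm $|x|$. Distances, projections and orthogonality refer to this inner product.

A \emph{cost} is a function $c$ on the nonnegative orthant such that
\[
|c(x)-c(y)|\le C(1+|x|+|y|)^p\,|x-y|
\]
for some $C$ and $p$. For a family of schedules, one for each $\eps$, put
\[
J_\eps(c)=\limsup_{t\to\infty}\frac1t\sum_{s<t}\E\,c(\eps X(s)).
\]

\begin{definition}[Heavy-Traffic Optimality]
A family of schedules is heavy-traffic optimal for $c$ if its value of $\limsup_{\eps\to0}J_\eps(c)$ is at most the value of $\liminf_{\eps\to0}J_\eps(c)$ for every family of causal schedules.
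\end{definition}

Join two queues $p\ne q$ when $B_{pq}\ne0$, and call the connected components \emph{blocks}. The entries of $\bB^{-1}$ are positive within each block and zero between blocks \cite[Chapter 6]{BP}. For diagonal $\bB$, each block is one queue.

\begin{definition}[Overlap]
Two distinct bottlenecks \emph{overlap} if some block meets both of their supports. Equivalently, $\ip{\xi^l,\bB^{-1}\xi^{l'}}\ne0$. A queue is \emph{entangled} if its block meets the support of a bottleneck that overlaps another one.
\end{definition}

Let $\cN$ be the cone generated by the vectors $\zeta^l=\bB^{-1}\xi^l$, scaled so that $|\zeta^l|=1$. These vectors are its extreme rays. Every $z\in\cN$ satisfies
\begin{equation}\label{pos}
z\ge0,\qquad \bB z\ge0,\qquad (b,z)\ge\gamma|z| .
\end{equation}
Let $V$ be the span of $\cN$, let $P$ be the projection onto $V$, and let $d(x)$ be the distance from $x$ to $\cN$. The dual cone
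\[
\cN^*=\{u\in\R^Q:(u,z)\ge0\text{ for all }z\in\cN\}
\]
contains $V^\perp$. The tangent cone of $\cK$ at $\rho$ is $-\cN^*$.

Put $H_e(x)=\max_{S\in\cS^e}(S-s^e,x)\ge0$. Then $\sum_e\pi^eH_e(x)=\max_{S\in\cK}(S-\rho,x)$, so $\cN$ is the common zero set of the functions $H_e$. Hence, under any schedule,
\begin{equation}\label{dec}
X(t+1)=X(t)+\alpha(t)+u(t),\qquad u(t)=s^{e(t)}-S(t)\in\cN^* .
\end{equation}

\begin{proposition}[Lower Bound]\label{proplow}
Under any schedule, causal or not,
\[
(X(t),\zeta^l)\ge\max_{0\le s\le t}\ \sum_{s\le k<t}(\alpha(k),\zeta^l).
\]
\end{proposition}

\begin{proof}
Sum \eqref{dec} from $s$ to $t-1$, and use $(u(k),\zeta^l)\ge0$ and $(X(s),\zeta^l)=\ip{X(s),\xi^l}\ge0$.
\end{proof}

Let $\cN_1$ be generated by those $\zeta^l$ whose bottleneck overlaps another, and let $\cN_2$ be generated by the rest. Denote their spans by $V_1$ and $V_2$. Then $\cN=\cN_1+\cN_2$ is an orthogonal sum, and $\cN_2$ has orthonormal generators. We write $z=z_1+z_2$ accordingly. The vector $z_1$ is supported on the entangled queues, and $z_2$ is obtained from $z$ by emptying them.

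\begin{definition}[Charging]
A cost \emph{charges the entangled queues} if $c(z)\ge c(z_2)$ for all $z\in\cN$, with strict inequality for some $z$.
\end{definition}

When entangled queues exist, the examples include $\ip{x,\bB x}$ and the workload $x_q$ of any one entangled queue. They also include every nondecreasing cost with $c(x)>c(0)$ for $x\ne0$, such as $\max_qx_q$ or any strictly increasing cost.

\section{Cone Schedules and their Limiting Geometry}\label{secGeom}

We first identify the limit of a cone schedule. The methods are standard, and the drift argument follows \cite{ES,MSr}. We give the proofs because we need general matrices, negative rates and arbitrary starting points. Let $\Lambda(x)=\exp(\kappa\sqrt{1+|x|^2})$, where $\kappa>0$ is sufficiently small.

\begin{lemma}\label{lemmom}
For small $\eps$, a cone schedule started from any workload $x$ satisfies
\begin{align}
\E\,\Lambda(\eps X(t))&\le C+Ce^{-\gamma\eps^2t}\Lambda(\eps x),\label{mom1}\\
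\E\,e^{\kappa d(X(t))}&\le C+Ce^{\kappa d(x)-\gamma t},\label{mom2}\\
\Prob\Big(\max_{s\le t}d(X(s))\ge h\Big)&\le C\big(e^{\kappa d(x)}+t\big)e^{-\kappa h}.\label{mom3}
\end{align}
\end{lemma}

\begin{proof}
Let $\cF_t$ contain $e(t)$ and the history before slot $t$. The Poisson equation of the environment chain gives vectors $\psi(e)$, bounded uniformly in $\eps$, such that
\[
\E\big[\alpha(t)+\psi(e(t+1))-\psi(e(t))\mid\cF_t\big]=-\eps b .
\]
Put $\hat X(t)=X(t)+\psi(e(t))$.

Definition \ref{defcone} gives $(u(t),X(t))\le C_0-H_{e(t)}(X(t))$. Hoffman's bound for linear inequalities \cite{Hof} gives $\max_eH_e\ge\gamma d$. Within $E$ consecutive slots, each environment state is visited with conditional probability at least $\gamma$. All increments are bounded. Thus, for $\cF_t$-measurable $z\in\cN$,
\[
\E\big[|\hat X(t+E)-z|^2\mid\cF_t\big]-|\hat X(t)-z|^2\le-2E\eps\,(b,\hat X(t)-z)-\gamma d(\hat X(t))+C .
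\]
Take $z$ to be the point of $\cN$ nearest to $\hat X(t)$. This shows that the $E$-step drift of $d(\hat X)^2$ is at most $C-\gamma d(\hat X)$. Next take $z=0$, and use $(b,x)\ge\gamma|x|-Cd(x)$. This shows that the drift of $|\hat X|^2$ is at most $C-\gamma\eps|\hat X|$.

By concavity, $Y=(1+\eps^2|\hat X|^2)^{1/2}$ has drift at most $\eps^2(C/Y-\gamma)$. Its increments are $O(\eps)$. A second-order expansion shows that, for small $\kappa$, the drift of $e^{\kappa Y}$ is at most $\eps^2(C-\gamma e^{\kappa Y})$. Iterating proves \eqref{mom1}.

The same calculation with $Y=(1+d(\hat X)^2)^{1/2}$ gives drift at most $C-\gamma e^{\kappa Y}$. Iterating proves \eqref{mom2}, and the maximal inequality for nonnegative supermartingales proves \eqref{mom3}.
\end{proof}

Let $W_\eps$ be the linear interpolation of $W_\eps(\eps^2t)=\eps\sum_{s<t}P\alpha(s)$. By the martingale functional central limit theorem, from any initial environment state, $W_\eps$ converges in law to a Brownian motion $W$ in $V$ with drift $-Pb$. By H2, its covariance is nonsingular on $V$.

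We use the following theorem of Tanaka \cite{Tan}. For every $z\in\cN$ and every continuous path $W$ in $V$ with $W(0)=0$, there is a unique continuous path $U$ of locally bounded variation in $V$ such that $U(0)=0$ and
\begin{equation}\label{sko}
Z=z+W+U\in\cN,\qquad (Z-y,dU)\le0\quad\text{for all }y\in\cN .
\end{equation}
The path $Z$ depends continuously on $(z,W)$, uniformly on bounded intervals.

By \eqref{sko}, the distance between two solutions driven by the same $W$ is nonincreasing. Since $\cN$ is a cone, $(Z,dU)=0$. By uniqueness, $Z_1$ and $Z_2$ are the separate reflections of the two components of $z+W$ in $\cN_1$ and $\cN_2$. In $\cN_2$, the reflection acts on each coordinate separately. We write $\E_z$ for expectation when $Z(0)=z$.

\begin{lemma}\label{lemerg}
The process $Z$ has a stationary law $\nu$ with support $\cN$ and $\nu(\Lambda)<\infty$. If $|\phi|\le\Lambda$, then
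\begin{equation}\label{erg}
|\E_z\phi(Z(t))-\nu(\phi)|\le Ce^{-\gamma t}\Lambda(z).
\end{equation}
Moreover, $\E_z\Lambda(Z(t))^2\le C\Lambda(z)^2$ for $t\le1$.
\end{lemma}

\begin{proof}
The reflection term vanishes in It\^o's formula for a radial function. By \eqref{pos}, the drift of $\Lambda(Z)$ is therefore at most $C-\gamma\Lambda(Z)$. The drift of $\Lambda(Z)^2$ is at most $C\Lambda(Z)^2$, which gives the last claim.

Fix a closed ball in the relative interior of $\cN$. With positive probability, $z+W$ stays close to the straight path that reaches its center at time $1/2$. By continuity of the reflection, $Z(1/2)$ then lies in the ball. The probability is bounded below for $z$ in a compact set. Now use the density of Brownian motion killed at the boundary during $[1/2,1]$. It follows that the law of $Z(1)$ dominates a multiple of Lebesgue measure on the ball, uniformly for $z$ in a compact set.

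The drift bound and this minorization are the hypotheses of the geometric ergodic theorem \cite[Chapters 15--16]{MT}, which gives \eqref{erg}. The ball was arbitrary, so $\nu$ has full support.
\end{proof}

\begin{proposition}[Limit of a Cone Schedule]\label{proplim}
If $\eps X(0)\to z\in\cN$, then $\big(\eps X(\lfloor\cdot/\eps^2\rfloor),W_\eps\big)$ converges in law to $(Z,W)$, uniformly on bounded intervals. If $X(0)=0$, then $J_\eps(c)\to\nu(c)$ for every cost $c$.
\end{proposition}

\begin{proof}
Fix $z^\circ$ in the relative interior of $\cN$. Then $|Pu|\le C(u,z^\circ)$ for all $u\in\cN^*$. So each of the finitely many vectors $u=s^e-S$, $S\in\cS^e$, has either $Pu=0$ or $(u,z^\circ)\ge\gamma$.

If such an $S$ is used in slot $t$ and $y\in\cN$, then
\[
(Pu,X(t)-y)\le(u,PX(t))\le C_0+Cd(X(t)).
\]
By the preceding alternative, we may multiply the right side by $C(u,z^\circ)$. Averaging over the vectors used in the slot gives
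\begin{equation}\label{vi}
(Pu(t),X(t)-y)\le C\big(1+d(X(t))\big)\,(u(t),z^\circ).
\end{equation}

Fix $T$. By \eqref{mom3}, $\delta_\eps=\eps\max_{t\le T/\eps^2}(1+d(X(t)))$ tends to zero in probability. By \eqref{dec} and \eqref{mom1}, $M_\eps=\eps\sum_{t<T/\eps^2}(u(t),z^\circ)$ is tight. Along a subsequence, we may realize the processes so that $(W_\eps,\delta_\eps,M_\eps)$ converges almost surely.

Write $x_\eps=\eps PX(\lfloor\cdot/\eps^2\rfloor)=w_\eps+U_\eps$, where $U_\eps$ accumulates the terms $\eps Pu(t)$. Then $w_\eps\to z+W$ uniformly, and the variation of $U_\eps$ is at most $CM_\eps$. For $t\le T$,
\begin{align*}
|U_\eps(t)-U(t)|^2&\le2\int_0^t(U_\eps-U,\,dU_\eps-dU)\\
&=2\int_0^t(x_\eps-Z,\,dU_\eps)+2\int_0^t(Z-x_\eps,\,dU)+o(1).
\end{align*}
By \eqref{vi}, the first integral on the last line is at most $C\delta_\eps M_\eps$. By \eqref{sko}, the second is at most $\delta_\eps$ times the variation of $U$. Both bounds tend to zero. Since $|X-PX|\le d(X)$, the first claim follows.

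For the second claim, take any $\eps\to0$ and any slots $t_\eps\ge T/\eps^2$. By Lemma \ref{lemmom}, along a subsequence $\eps X(t_\eps-\lfloor T/\eps^2\rfloor)$ converges to a law $\mu$ on $\cN$ with $\mu(\Lambda)\le C$. The first claim, uniform integrability and \eqref{erg} show that the limit of $\E\,c(\eps X(t_\eps))$ is within $Ce^{-\gamma T}$ of $\nu(c)$. Let $T\to\infty$.
\end{proof}

Suppose now that $\cN_1\ne\{0\}$. Let $n_i\in V_1$ be the unit inner normals of the facets of $\cN_1$. They generate the cone $\cN_1^*=\cN^*\cap V_1$.

\begin{definition}[Hard and Soft Facets]
Facet $i$ is \emph{hard} if $\bB n_i\ge0$, and \emph{soft} otherwise. Facet $j$ is \emph{accessible} if it is soft, or if $(n_i,n_j)<0$ for some soft facet $i$.
\end{definition}

No nonnegative workload lies beyond a hard facet, whereas a soft facet is imposed by the schedule. For example, take $\bB=I$ and the bottlenecks $(1,0)$ and $(1,1)$. Then $\cN=\{x_1\ge x_2\ge0\}$. The facet $x_2=0$ is hard, the facet $x_1=x_2$ is soft, and both are accessible. In general some facets are inaccessible, but there are always enough accessible ones.

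\begin{proposition}[Accessible Facets]\label{propfac}
No nonzero $z\in\cN_1$ is orthogonal to all the accessible normals. Consequently, every combination of all the accessible normals with positive coefficients lies in the interior of $\cN_1^*$ relative to $V_1$.
\end{proposition}

\begin{proof}
Let $j$ be hard. Then $n_j=\bB^{-1}(\bB n_j)$ is nonnegative, and its support is a union of blocks. If $y$ lies on facet $j$, then $\ip{\bB y,n_j}=0$ and $\bB y\ge0$. Hence $\bB y$ vanishes on that support, and so does $y$. The facet spans $V_1\cap n_j^\perp$. Therefore
\begin{equation}\label{restr}
\text{for every }y\in V_1,\text{ the restriction of }y\text{ to the support of }n_j\text{ is }(y,n_j)\,n_j .
\end{equation}
If two hard normals are not orthogonal, \eqref{restr} shows that they have the same support and are equal. So distinct hard normals are orthogonal and have disjoint supports.

Let $J$ be the set of inaccessible facets. For $j\in J$, we now have $(n_j,n_i)\ge0$ for every $i$. Suppose that $z\in\cN_1$ is orthogonal to all the accessible normals, and put
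\[
z'=z-\sum_{j\in J}(z,n_j)\,n_j .
\]
By \eqref{restr}, $z'$ is $z$ with some coordinates set to zero. So $z'\ge0$, and \eqref{pos} gives $z'\in\cN_1^*$. Thus $z'$ is a nonnegative combination of the $n_i$. On the other hand, $(z',n_i)=0$ for $i\in J$ and $(z',n_i)\le0$ for $i\notin J$. Hence $|z'|^2\le0$, and $z'=0$.

If $z\ne0$, choose $k\in J$ with $(z,n_k)>0$. For each accessible $i$,
\[
0=(z,n_i)=\sum_{j\in J}(z,n_j)(n_j,n_i),
\]
and all the terms are nonnegative. So $n_k$ is orthogonal to every other facet normal. Then $\cN_1$ is the orthogonal sum of facet $k$ and the ray through $n_k$. That extreme ray is orthogonal to all the others, contrary to the definition of $\cN_1$.

Finally, a positive combination of the accessible normals has positive inner product with every nonzero $z\in\cN_1$. This is the second claim.
\end{proof}

\section{Optimality of Cone Schedules}\label{secMain}

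By Proposition \ref{proplim}, the limiting value of a cost $c$ under a cone schedule is $\nu(c)$.

\begin{theorem}[Optimality Dichotomy]\label{thmain}
Consider the systems of Section \ref{secModel} under H1 and H2. Let $\bB$ be symmetric and positive-definite with nonpositive off-diagonal entries.
\begin{enumerate}
\item[(i)] If no two bottlenecks overlap, then cone schedules with matrix $\bB$ are heavy-traffic optimal for $\ip{x,\bB x}$. This holds even against schedules that know the future.
\item[(ii)] Suppose that two bottlenecks overlap, and let $c_1,\dots,c_m$ be costs that charge the entangled queues. Then there is one family of causal schedules with
\[
\limsup_{\eps\to0}J_\eps(c_k)<\nu(c_k),\qquad k=1,\dots,m .
\]
Under this family, $J_\eps(c)\to\nu(c)$ for every cost $c$ that depends only on the other queues.
\end{enumerate}
In particular, the cone schedule is heavy-traffic optimal for $\ip{x,\bB x}$ if and only if $\ip{\xi^l,\bB^{-1}\xi^{l'}}=0$ for all $l\ne l'$.
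\end{theorem}

Taking the costs $x_q$ in part (ii), one for each entangled queue, reduces all their limiting means at once. If $\bB$ has a single block, any two bottlenecks overlap. For such a matrix the conjecture of \cite{RBM} holds exactly under complete resource pooling.

\subsection{Proof of Theorem \ref{thmain}}

In case (i) the $\zeta^l$ are orthonormal, so $|X|^2\ge\sum_l(X,\zeta^l)^2$. For $t\ge T/\eps^2$, apply Proposition \ref{proplow} with $s$ restricted to the last $T/\eps^2$ slots. The resulting lower bound on $\eps^2|X(t)|^2$ converges in law to $|Z(T)|^2$ with $Z(0)=0$, because the reflection acts on each coordinate separately. Fatou's lemma gives $\liminf_\eps J_\eps(|\cdot|^2)\ge\E_0|Z(T)|^2$ for every family of schedules. Letting $T\to\infty$ proves (i).

The rest of the section proves (ii). We first describe a class of short interventions in the limit process.

\begin{definition}[Trials]
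A \emph{trial} consists of:
\begin{itemize}
\item a point $y$ in the relative interior of $\cN_1$;
\item a stock $a\ge0$, supported on the entangled queues, and a restart point $y'\in\cN_1$;
\item a stopping time $\tau\le1$ and an end point $y''\in\cN_1$, determined by the path $W$ up to time $\tau$.
\end{itemize}
Let $Z_1'$ be the reflected path in $\cN_1$ that starts at $y'$ and is driven by $W$. We require, for every continuous path $W$, that
\begin{equation}\label{adm}
a+y'-y\in\cN^*,\qquad y''-a-Z_1'(\tau)\in\cN^* .
\end{equation}
We also require that $y''$ and $Z_1'(\tau)$ be bounded, and that $\tau$ and $y''$ be continuous at almost every Brownian path.
\end{definition}

During a trial, the workload jumps from $y+z_2$ to $a+y'+z_2$. The stock $a$ is set aside, and the cone schedule operates on the remainder. At time $\tau$ the stock is released, and the entangled queues jump to $y''$. By \eqref{adm}, both jumps are in directions that the service can produce. The component $Z_2$ is not disturbed.

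For a cost $c$, define the relative value function
\[
f(z)=\int_0^\infty\big(\E_zc(Z(t))-\nu(c)\big)\,dt .
\]
By Lemma \ref{lemerg}, $f$ is continuous, $|f|\le C\Lambda$ and $\nu(f)=0$. By the Markov property and optional stopping, every bounded stopping time $\tau$ satisfies
\begin{equation}\label{mart}
f(z)=\E_z\Big[\int_0^\tau\big(c(Z(t))-\nu(c)\big)\,dt+f(Z(\tau))\Big].
\end{equation}
The corresponding quantity for a trial, with $Z_2(0)=z_2$, is
\begin{equation}\label{val}
F(z_2)=\E\Big[\int_0^\tau\big(c(a+Z_1'(t)+Z_2(t))-\nu(c)\big)\,dt+f(y''+Z_2(\tau))\Big].
\end{equation}
It is continuous in $z_2$.

\begin{proposition}[A Profitable Trial]\label{proptrial}
If $c$ charges the entangled queues, then some trial has $F(z_2)<f(y+z_2)$ for some $z_2\in\cN_2$.
\end{proposition}

\subsubsection{Building a Contradiction}

Assume that Proposition \ref{proptrial} is false. Trials with $a=0$, $\tau=0$ and $y''=y'$, together with continuity, show that $f$ is monotone:
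\begin{equation}\label{mono}
f(z)\ge f(z')\qquad\text{whenever }z,z'\in\cN\text{ and }z-z'\in\cN_1^* .
\end{equation}

Choose $y^*\in\cN_1$ and $R>0$ so that the closed balls $O_k\subset V_1$ with center $y^*$ and radius $kR$, for $k=1,\dots,4$, lie in the relative interior of $\cN_1$. We work at a scale $r\to0$, and set
\[
\theta=\big(\log(1/r)\big)^{-1/3},\qquad s=\theta^4r^2 .
\]
Then $e^{C/\theta^2}=r^{-o(1)}$, while $e^{-\gamma/\theta^4}$ is smaller than every power of $r$.

We write $g\lesssim h$ if, for each $\eta>0$, we have $g\le C_\eta r^{-\eta}h$ for all small $r$, uniformly in the points considered. We also write
\[
\phi_v(z)=f(z)-f(z-v).
\]
The first lemma steers the process to one facet and back.

\begin{lemma}\label{lemvisit}
There is $\delta_0>0$ such that the following holds for small $r$. Let $i$ be a facet, and let $Z$ start at $z\in rO_1+\cN_2$. There are a stopping time $\tau\le r^2$ and an event $\cA\subset\{\tau=r^2\}$, depending on $z$ only through $z_1$, with these properties.
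\begin{enumerate}
\item[(a)] $\Prob(\cA)\ge e^{-C/\theta^2}$, and $|Z(\tau)-z|\le C\theta r$ on $\cA$.
\item[(b)] Let $v\in V_1$ satisfy $|v|\le\delta_0r$ and $\beta=-(v,n_i)>0$. If $Z'$ starts at $z-v$ and is driven by the same $W$, then for $t\le\tau$,
\[
Z(t)-Z'(t)=v+\lambda(t)\,n_i,\qquad 0\le\lambda(t)\le\beta .
\]
Moreover, $\lambda(\tau)=\beta$ on $\cA$.
\item[(c)] $|Z_1|\le Cr$ up to time $\tau$, and $\tau$ and $\one_\cA$ are continuous at almost every Brownian path.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a point $y_i$ in the relative interior of facet $i$. Let $w$ be the piecewise linear path from zero whose increments on the three thirds of $[0,r^2]$ are
\[
ry_i-z_1,\qquad -rn_i,\qquad z_1-ry_i .
\]
Let $\tau$ be the first time that $|W-w|$ reaches $\theta r$, capped at $r^2$. Let $\cA$ be the event that it does not reach $\theta r$ during $[0,r^2]$.

Brownian scaling, the Cameron--Martin formula and the small-ball estimate give $\Prob(\cA)\ge e^{-C/\theta^2}$. The path $W-w$ almost surely crosses a sphere as soon as it hits it, and does not first hit it at time $r^2$. This gives the continuity in (c).

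The reflection of $z_1+W_1$ in the single half-space $\{(\cdot,n_i)\ge0\}$ is $z_1+W_1+\ell n_i$, where $W_1$ is the component of $W$ in $V_1$ and
\[
\ell(t)=\max_{t'\le t}\big(-(z_1+W_1(t'),n_i)\big)^+ .
\]
If $W=w$, this path moves straight to $ry_i$, stays there while $\ell$ grows to $r$, and returns straight to $z_1$. It remains at distance at least $\gamma r$ from the hyperplanes of the other facets.

Reflection in a half-space is Lipschitz in the uniform norm. For small $\theta$ and $\delta_0\le1/2$, the half-space reflections started at $z_1$ and at $z_1-v$ therefore stay in $\cN_1$ until $\tau$. By uniqueness they equal $Z_1$ and $Z_1'$. The second starts further from the facet by $\beta$, so its regulator is $(\ell-\beta)^+$. This proves (b) with $\lambda=\min(\ell,\beta)$, because $\ell(\tau)\ge(1-\theta)r\ge\beta$ on $\cA$.

The Lipschitz bound also gives the estimates for $Z_1$ in (a) and (c). The estimate for $Z_2$ in (a) holds because $w$ has no component in $V_2$, and the reflection in $\cN_2$ acts on each coordinate separately.
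\end{proof}

The second lemma is a Harnack inequality. It turns a bound on an average into a bound at a point.

\begin{lemma}\label{lemhar}
Let $v\in\cN_1^*$ with $|v|\le Rr$. Let $z,z'\in rO_2+\cN_2$ with $|z-z'|\le C\theta r$. Then
\[
\phi_v(z)\lesssim\phi_v(z')+r^3\Lambda(z).
\]
\end{lemma}

\begin{proof}
Let $\phi$ equal $\phi_v$ on $rO_3+\cN_2$ and zero elsewhere. By \eqref{mono}, $0\le\phi\le C\Lambda$.

Apply \eqref{mart} at time $s$ to two processes started at $z$ and $z-v$ with the same noise. They stay within distance $|v|$, so their expected running costs differ by at most $Crs\Lambda(z)$. Unless $|W_1|$ reaches $Rr$ by time $s$, their difference remains $v$ and the first stays in $rO_3+\cN_2$. The exceptional event has probability at most $Ce^{-\gamma/\theta^4}$. By the Cauchy--Schwarz inequality and Lemma \ref{lemerg},
\begin{equation}\label{mvp}
|\phi_v(z)-\E_z\phi(Z(s))|\le Cr^3\Lambda(z).
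\end{equation}
The same holds at $z'$.

We compare the two expectations by the coupling of \cite{ATW}. Start $Z$ at $z'$. Start a second reflected process at $z$ with the same noise. Until the two meet, give the second an extra drift of magnitude $|z-z'|/s$ directed toward $Z$. By \eqref{sko}, their distance decreases at least at that rate, so they have met by time $s$. Removing the extra drift by Girsanov's theorem gives a density $D$ such that
\[
\E_z\phi(Z(s))=\E_{z'}[D\,\phi(Z(s))],\qquad \E D^k\le e^{Ck^2|z-z'|^2/s}\le e^{Ck^2/\theta^2}\quad(k\ge1).
\]
Splitting according to whether $D\le r^{-\eta}$, we obtain
\[
\E_z\phi(Z(s))\le r^{-\eta}\,\E_{z'}\phi(Z(s))+r^{4}\,\E_{z'}\big[D^{1+4/\eta}\phi(Z(s))\big].
\]
By the Cauchy--Schwarz inequality, the last term is at most $C_\eta r^3\Lambda(z)$. Now use \eqref{mvp}.
\end{proof}

Take $z'=Z(\tau)$ in Lemma \ref{lemhar} and average over the event $\cA$ of Lemma \ref{lemvisit}. For $z\in rO_1+\cN_2$ and $v$ as in Lemma \ref{lemhar}, this gives
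\begin{equation}\label{point}
\phi_v(z)\lesssim\E_z\big[\one_\cA\,\phi_v(Z(\tau))\big]+r^3\Lambda(z).
\end{equation}

\begin{lemma}\label{lemflat}
For each accessible facet $i$ and each sufficiently small fixed $\delta>0$,
\[
0\le f(z)-f(z-r\delta n_i)\lesssim r^3\Lambda(z),\qquad z\in rO_1+\cN_2 .
\]
\end{lemma}

\begin{proof}
The lower bound is \eqref{mono}. For the upper bound there are two cases.

\emph{Soft facets.} Let $i$ be soft. Some entangled queue $q$ has $(\bB n_i)_q<0$. Let $a$ be the positive multiple of the $q$th coordinate vector for which $(a,n_i)=-r\delta$. Put $v=Pa$, which lies in $V_1$ because $a$ is orthogonal to $V_2$.

Take $\tau$ and $\cA$ from Lemma \ref{lemvisit}, and consider
\[
y=z_1,\qquad y'=z_1-v,\qquad y''=Z_1(\tau)-r\delta\one_\cA\,n_i .
\]
Here $Z$ is the undisturbed process started at $z$. We have $a+y'-y=a-Pa\in V^\perp$. By Lemma \ref{lemvisit}(b),
\[
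y''-a-Z_1'(\tau)=\big(\lambda(\tau)-r\delta\one_\cA\big)n_i-(a-Pa)\in\cN^* .
\]
So these data define a trial. It postpones some reflection at facet $i$. It keeps the resulting displacement on $\cA$, and otherwise returns to the undisturbed path.

Until $\tau$, the workload of the trial is within $Cr$ of $Z$. Subtracting \eqref{mart} from \eqref{val}, our assumption gives
\[
0\le F(z_2)-f(z)\le Cr^3\Lambda(z)-\E_z\big[\one_\cA\,\phi_{r\delta n_i}(Z(\tau))\big].
\]
The claim follows from \eqref{point}.

\emph{Hard facets.} Let $j$ be hard and accessible, and choose a soft facet $i$ with $(n_i,n_j)<0$. Let $v$ be the positive multiple of $n_i$ for which $(v,n_j)=-r\delta$.

Apply Lemma \ref{lemvisit} at facet $j$. Then $Z(\tau)-Z'(\tau)=v+\lambda(\tau)n_j\in\cN_1^*$, and $\lambda(\tau)=r\delta$ on $\cA$. By \eqref{mono},
\[
f(Z(\tau))-f(Z'(\tau))\ge\one_\cA\,\phi_{r\delta n_j}(Z(\tau)).
\]
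Applying \eqref{mart} to $Z$ and $Z'$ gives
\[
\E_z\big[\one_\cA\,\phi_{r\delta n_j}(Z(\tau))\big]\le\phi_v(z)+Cr^3\Lambda(z).
\]
The soft case bounds $\phi_v(z)$, and \eqref{point} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proptrial}]
Let $g$ be $\delta$ times the sum of the accessible normals, with $\delta$ small and fixed. Applying Lemma \ref{lemflat} once for each summand gives
\[
f(ry^*+z_2)-f\big(r(y^*-g)+z_2\big)\lesssim r^3\Lambda(z_2).
\]
By Proposition \ref{propfac}, $g$ is interior to $\cN_1^*$. Hence there is a ball $O_0\subset O_1$, centered at $y_0=y^*-g/2$, such that $y^*-y$ and $y-(y^*-g)$ lie in $\cN_1^*$ for every $y\in O_0$. By \eqref{mono},
\begin{equation}\label{osc}
|f(ry+z_2)-f(ry_0+z_2)|\lesssim r^3\Lambda(z_2),\qquad y\in O_0,\ z_2\in\cN_2 .
\end{equation}

Let $\nu_2$ be the law of $z_2$ under $\nu$. It is stationary for $Z_2$. Start $Z_1$ at $ry_0$, and start $Z_2$ with law $\nu_2$. By stationarity and \eqref{mart},
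\begin{equation}\label{contra}
\E\big[f(Z(s))-f(ry_0+Z_2(s))\big]=\int_0^s\big(\nu(c)-\E\,c(Z(t))\big)\,dt=s\big(\nu(c)-\nu_2(c)+O(r)\big).
\end{equation}

The probability that $Z_1(s)\notin rO_0$ is at most $Ce^{-\gamma/\theta^4}$, uniformly in $Z_2(0)$. By \eqref{osc} and Lemma \ref{lemerg}, the left side of \eqref{contra} is therefore at most $r^{3-o(1)}$.

Since $c$ charges the entangled queues and $\nu$ has full support, $\nu(c)>\nu_2(c)$. So the right side of \eqref{contra} is $r^{2+o(1)}$. This is a contradiction for small $r$.
\end{proof}

\subsubsection{Constructing the Better Schedule}

An \emph{experiment} is a trial together with a continuous function $\chi:\cN\to[0,1]$ of compact support, such that $y-z_1\in\cN_1^*$ whenever $\chi(z)>0$. The number $\chi(z)$ will be the probability of launching the trial from state $z$. The \emph{effect} of the experiment on a cost $c$ is
\[
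G(c)=\int\chi(z)\big(F(z_2)-f(z)\big)\,\nu(dz),
\]
which is linear in $c$.

Take the trial and the point $y+z_2$ given by Proposition \ref{proptrial}. Consider the states $z'$ close to that point for which $y-z_1'$ is interior to $\cN_1^*$. They form a nonempty relatively open set, on which $F(z_2')<f(z')$. Since $\nu$ has full support, a nonzero $\chi$ supported there gives $G(c)<0$.

Every convex combination of $c_1,\dots,c_m$ charges the entangled queues, so it has an experiment with negative effect. By the separating hyperplane theorem, the convex hull of the vectors $(G(c_1),\dots,G(c_m))$ meets the open negative orthant. Fix a probability distribution on finitely many experiments whose mean effect $\bar G(c_k)$ is negative for every $k$. It remains to carry out these experiments in the actual system.

\paragraph{Moves.}
The jumps in these experiments belong to a bounded subset of $\cN^*$. Since $\cK$ is a polytope with tangent cone $-\cN^*$ at $\rho$, there is $\eta>0$ such that $\rho-\eta g\in\cK$ for every such jump $g$.

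To \emph{move by} $g$, write $\rho-\eta g=\sum_e\pi^e\sum_Sp^e_SS$, where each $p^e$ is a probability vector on $\cS^e$. For $\lceil1/(\eta\eps)\rceil$ slots, draw the service vector from $p^{e(t)}$ and truncate it if necessary.

By the law of large numbers, $\eps$ times the cumulative net input is within $o(1)$ of the straight path from $0$ to $g$. This holds in probability, uniformly in $g$. With truncation, each queue follows Lindley's recursion, which is Lipschitz in the cumulative net input. So if $\eps X\to x$ at the start and $x+g\ge0$, then $\eps X\to x+g$ at the end. A move takes time $O(\eps)$ on the diffusion scale, and always changes $\eps X$ by a bounded amount.

\paragraph{The schedule.}
Divide time into cycles of $\lceil T/\eps^2\rceil$ slots, where $T$ is large and fixed. At the start of a cycle, draw an experiment, and let $z$ be the point of $\cN$ nearest to $\eps X$. Measure $W_\eps$ from the start of the cycle, and evaluate $\tau$, $y''$ and $Z_1'$ on that path. With probability $\chi(z)$, perform these steps in order.
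\begin{enumerate}
\item Move by $a+y'-z_1$.
\item Set aside $\min(X_q,\lfloor a_q/\eps\rfloor)$ in each queue $q$. Apply the standard cone schedule to the remaining workload until time $\tau$ has passed.
\item Release the stock, and move by $y''-a-Z_1'(\tau)$.
\end{enumerate}
At all other times, use the standard cone schedule. This defines a causal schedule that satisfies \eqref{dyn}.

\paragraph{Its cost.}
Each cycle contains at most two moves and one stock, all of bounded scaled size. By \eqref{mom1}, the values $m_j$ of $\E\Lambda(\eps X)$ at the starts of cycles satisfy
\[
m_{j+1}\le C+Ce^{-\gamma T}m_j .
\]
For large $T$, it follows that $\E\Lambda(\eps X(t))\le C$ uniformly in $t$, $\eps$ and $T$. By \eqref{mom2}, $\eps d(X)\to0$ in probability at diffusion time $2$ in each cycle, and at the end of each cycle.

Let $\eps\to0$, and choose for each $\eps$ any cycle after the first. Along a subsequence, its scaled initial state converges to a law $\mu$ on $\cN$. The last $T-2$ time units of the preceding cycle contain no intervention. Proposition \ref{proplim} and \eqref{erg} therefore give
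\begin{equation}\label{start}
|\mu(\phi)-\nu(\phi)|\le Ce^{-\gamma T}\qquad\text{whenever }|\phi|\le\Lambda .
\end{equation}

Now apply Proposition \ref{proplim} between moves, and the law of large numbers during them. The function $\chi$ is continuous, and the data of a trial are almost surely continuous in $W$. Hence the scaled workload in the cycle converges in law, away from the two jump times, to the limit process with the experiment performed. The moment bound gives convergence of the expected cost.

By \eqref{mart} and \eqref{val}, the limiting expected integral of $c_k$ over the cycle is
\[
T\nu(c_k)+\int\Big(f(z)+\chi(z)\big(F(z_2)-f(z)\big)\Big)\,\mu(dz)-\E f(\text{final state}),
\]
averaged over the choice of experiment. Here $f$ and $F$ correspond to $c_k$. The law of the final state also satisfies \eqref{start}, and $\nu(f)=0$. So this expression equals $T\nu(c_k)+\bar G(c_k)+O(e^{-\gamma T})$.

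The choice of cycles was arbitrary. Therefore
\[
\limsup_{\eps\to0}J_\eps(c_k)\le\nu(c_k)+\frac{\bar G(c_k)+Ce^{-\gamma T}}{T}.
\]
For large $T$, this is less than $\nu(c_k)$ for every $k$.

Finally, keep $T$ fixed and follow any fixed number of consecutive cycles. In the limit, the queues that are not entangled follow $Z_2$ without interruption. Its initial law has a $\Lambda$-moment bounded by $C$. Let the number of cycles grow, and use \eqref{erg} as in Proposition \ref{proplim}. This shows that $J_\eps(c)\to\nu_2(c)=\nu(c)$ for every cost that depends only on those queues, and completes the proof of Theorem \ref{thmain}. \qed

\section{Performance Issues}\label{secPerf}

The input-queued switch is the standard system without resource pooling. It has $n^2$ queues, and its service vectors are the partial matchings of $n$ inputs to $n$ outputs.

\begin{corollary}[The Switch]
Let $n\ge2$, and let $\rho$ be a doubly stochastic matrix with positive entries. Suppose that arrivals are independent Bernoulli variables with means $(1-\eps)\rho_{ij}$. Fix a cone schedule, for example MaxWeight. There is a causal schedule, using one matching per slot, under which every one of the $n^2$ queues has a strictly smaller scaled mean length in the limit $\eps\to0$.
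\end{corollary}

\begin{proof}
The polytope $\cK$ consists of the doubly substochastic matrices, and H1 and H2 hold. The bottlenecks are the indicators of the rows and of the columns. Every row overlaps every column, so all queues are entangled. Apply Theorem \ref{thmain}(ii) to the $n^2$ coordinate costs. The schedule constructed there uses integer stocks, and truncating a matching at integer queue lengths gives a matching.
\end{proof}

For MaxWeight, the limit of $\eps$ times the mean total queue length is $(1-\frac1{2n})\sum_{i,j}\rho_{ij}(1-\rho_{ij})$ \cite{MSr}. The corollary shows that this constant is not optimal for any $n\ge2$ or any such $\rho$.

Theorem \ref{thmain} does not measure the improvement. The next result shows that it can be large, however well $\bB$ is tuned.

\begin{proposition}[Size of the Loss]
Let $Q\ge2$ and $E=1$. Let $A\ge0$ be a bounded random vector with mean $\one/Q$ and nonsingular covariance $\Gamma$. Suppose that the diagonal entries of $\Gamma$ equal $\sigma^2$ and the others are nonpositive. Let $\omega$ be the variance of $\sum_qA_q$.

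Let the arrivals be distributed as $(1-\eps)A$, and let $0<\beta<1/(2Q)$. The service vectors are $\one/Q$, its sub-vectors, and $1-\beta$ times each coordinate vector. For the cost $c(x)=\sum_qx_q$, every cone schedule satisfies
\[
\lim_{\eps\to0}J_\eps(c)\ge(1-2Q\beta)\,Q^2\sigma^2/2 .
\]
Some causal schedule satisfies $\limsup_{\eps\to0}J_\eps(c)\le(\omega+C\beta)/2$, where $C$ does not depend on $\beta$.
\end{proposition}

As $\beta\to0$, the ratio of these bounds tends to $Q^2\sigma^2/\omega$. This equals $Q$ for independent arrivals. With negative correlation it can be arbitrarily large, already for two queues.

\begin{proof}
Here $\rho=b=\one/Q$. Write $\bar\xi$ for the average coordinate of a vector $\xi$. The normal cone at $\rho$ is
\[
\{\xi\ge0:(1-\beta)\xi_q\le\bar\xi\text{ for all }q\}.
\]
It has full dimension, and its members satisfy $\xi_q\ge(1-2Q\beta)\bar\xi$.

Let $Z$ be stationary, and put $\xi=\bB Z$. It\^o's formula for $|Z|^2$ gives
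\[
2\E\bar\xi=2\E(b,Z)=\tr(\bB\Gamma)\ge\sigma^2\tr\bB .
\]
Since $\bB^{-1}$ has nonnegative entries,
\[
\sum_qZ_q=\ip{\bB^{-1}\one,\xi}\ge(1-2Q\beta)\,\bar\xi\,\tr\bB^{-1}.
\]
The first claim follows from $\tr\bB\cdot\tr\bB^{-1}\ge Q^2$.

For the second claim, use $\one/Q$ whenever every queue holds at least $1/Q$. Otherwise serve a longest queue by the amount $\min(1-\beta,X_{\max})$. Put
\[
Y=\sum_qX_q,\qquad \Psi=\sum_q(X_q-Y/Q)^2,\qquad w=1-\sum_qS_q\in[0,1].
\]
The drift of $Y^2$ is at most $2Y(w-\eps)+\omega+w+\eps^2$. The drift of $\Psi$ is at most $C-2\sum_qS_q(X_q-Y/Q)$, which is always at most $C$. There are three cases.
\begin{itemize}
\item If $\one/Q$ is used, then $w=0$.
\item If it is not used and $X_{\max}<1$, then $Y<Q$.
\item If it is not used and $X_{\max}\ge1$, then $w=\beta$ and $X_{\max}-Y/Q\ge Y/Q^2-1$. The drift of $\Psi$ is then at most $C-Y/Q^2$.
\end{itemize}
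In every case, the drift of $Y^2+2\beta Q^2\Psi$ is at most
\[
-2\eps Y+\omega+C\beta+(2Q+1)w+\eps^2 .
\]
In particular, $\E Y(t)=O(\sqrt t)$. By \eqref{dyn}, the long-run average of $\E w$ is then $\eps$. Averaging the drift bound over time proves the claim.
\end{proof}

\section{Conclusions and Further Research}\label{secConc}

Under H1 and H2, a cone schedule minimizes its own quadratic cost in heavy traffic exactly when no two bottlenecks overlap. When they do overlap, the schedule is not an efficient compromise between the queues, since all the entangled queues can gain at once. Off-diagonal entries in $\bB$ merge blocks, so they can create overlap but cannot remove it. If two bottlenecks share a queue, no choice of $\bB$ is heavy-traffic optimal for any strictly increasing cost.

The better schedule built here uses the statistics of the system, and the proof gives no explicit size for its gain. It would be useful to find a rule based on workloads alone that improves on MaxWeight whenever bottlenecks overlap. We have not treated nonlinear weights, whose limiting cones can be curved, or fluctuations that violate H2.

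\end{document}
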